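# Total Variation Meets Sparse Updates: Maintaining the Proximal Operator on a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

An iteration of the sparse variance-reduced three operator splitting (Sparse VR-TOS) changes a few coordinates of a vector and reads a few coordinates of its proximal image. We ask what these operations cost when the penalty is a total variation, for which one change can move every coordinate of the image. On a path with $p$ vertices we perform both exactly in time $O(\log^2p)$. On a general tree the cost is governed by a Hirsch index: the largest $H$ such that the tree has $H$ disjoint branches of at least $H$ vertices. We give a data structure with cost $H\,\mathrm{polylog}(p)$. We prove that this is optimal up to logarithms, for every tree and all weights, in the additive model of range searching. For unrestricted algorithms we give a reduction from online matrix-vector multiplication. As an application, Sparse VR-TOS handles the fused lasso without splitting it, with sparse iterations and the linear rate of SAGA.

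## 1 Introduction

On sparse data, variance-reduced methods can run at a cost per iteration proportional to the number of nonzero entries of one sample. This usually requires a block-separable penalty (Pedregosa et al., 2017).

Sparse VR-TOS (Pedregosa et al., 2019) also admits a non-separable term $h$. For this term it needs only
$$\big[\operatorname{prox}^{D^{-1}}_{\gamma h}(y_t)\big]_{T_i},$$
where $T_i$ is the support of the current sample and $D$ is diagonal. Its authors could not bound the cost of this step by the size of $T_i$. For the fused lasso they split the penalty into two block-separable halves, because direct algorithms for the full proximal operator make dense updates.

However, consecutive vectors $y_t$ differ in few coordinates, so the proximal operator could be maintained instead of recomputed. The question is then which total variation penalties allow this, and at what cost.

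Our **main contribution** is an answer for every tree. The cost is determined by how many large disjoint branches the tree has. It is polylogarithmic for paths, stars and caterpillars, and about $\sqrt p$ for balanced binary trees. The paper has three parts:

- *Method.* §2 states the problem and describes the data structures.
- *Analysis.* §4 gives upper and lower bounds, and their consequences for Sparse VR-TOS.
- *Proofs.* These are collected in the appendices.

### 1.1 Definitions and notation

Throughout, $\mathcal T$ is a tree on $p\ge2$ vertices, with vertex weights $w_v>0$ and edge weights $\lambda_e>0$. We write $\mathrm{TV}(x)=\sum_{uv}\lambda_{uv}|x_u-x_v|$, where the sum is over edges.

The projection of $x$ onto an interval $C=[a,b]$ is $\operatorname{clip}(x;C)$ or $\operatorname{clip}(x;a,b)$. A function on $\mathbb R$ is *steep* if it is continuous and piecewise affine, with finitely many pieces, all of positive slope. A steep function has exactly one zero. Running times count arithmetic operations, comparisons and memory accesses.

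## 2 Methods

We want to maintain

$$\boxed{\;z(y)=\operatorname*{argmin}_{x\in\mathbb R^p}\ \tfrac12\sum_vw_v(x_v-y_v)^2+\mathrm{TV}(x)\;}\tag{PROX}$$

under two operations. $\mathrm{Set}(v,a)$ assigns $y_v\leftarrow a$, and $\mathrm{Get}(v)$ returns $z_v(y)$.

**Definition 1.** A *branch* is either of the two components left when one edge of $\mathcal T$ is deleted. The *profile* $b(s)$ is the largest number of pairwise disjoint branches with at least $s$ vertices each. The *index* of $\mathcal T$ is
$$H=\max\{s:\ b(s)\ge s\}.$$

Since $b(s)\le p/s$, we have $1\le H\le\sqrt p$. Paths, stars and caterpillars have $H\le2$. Complete binary trees have $H=\Theta(\sqrt p)$, and so does a comb with $\sqrt p$ teeth of length $\sqrt p$.

### 2.1 Paths

Dynamic programming solves (PROX) by passing messages that are functions of a level $\theta$. At a fixed level, crossing a vertex adds a number to the message, and crossing an edge clips it. Crossing a whole segment $I$ is therefore a map
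$$x\mapsto\operatorname{clip}\big(x+S_I(\theta);\,L_I(\theta),\,U_I(\theta)\big).$$

The functions $L_I$ and $U_I$ can have many breakpoints, and one update can change all of them. Nevertheless, once $I$ is cut in two, four numbers describe $L_I$ and $U_I$ in terms of the two halves (Lemma 3). We store these numbers in a balanced binary tree of segments. An update affects $O(\log p)$ of its nodes.

### 2.2 Extension to trees

Fix a parameter $s$ and root $\mathcal T$ anywhere. The *core* consists of the root and all vertices whose subtree has at least $s$ vertices. The remaining components, the *twigs*, have fewer than $s$ vertices each.

The core is a union of $O(b(s)+1)$ paths. We absorb each twig into the vertex that carries it, and we store each path as in §2.1. A Set rebuilds one twig. A Get combines the summaries of the paths.

### 2.3 Use in Sparse VR-TOS

Consider the minimization of $f+h$, where $f=\frac1n\sum_i\psi_i$ and $\psi_i(x)=l_i(a_i^\top x)$ with $a_i\ne0$. Let $T_i$ be the support of $a_i$, and let $P_i$ be the projection onto these coordinates. We assume that the supports cover all coordinates and put $D=(\frac1n\sum_iP_i)^{-1}$. The diagonal entries $d_j$ of $D$ lie in $[1,n]$.

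With SAGA memory and with its block-separable term set to zero, Sparse VR-TOS reads as follows. Here Get returns a coordinate of $z=\operatorname{argmin}_x h(x)+\frac1{2\gamma}\|x-y\|_{D^{-1}}^2$.

> **Algorithm 1: Sparse VR-TOS with a maintained proximal operator**
>
> **Input:** $y_0\in\mathbb R^p$, $\gamma>0$, and $\alpha_1=\dots=\alpha_n=0$.
>
> For $t=0,1,\dots$:
> 1. Draw $i$ uniformly, independently of the past.
> 2. For $j\in T_i$, let $z_j\leftarrow\mathrm{Get}(j)$.
> 3. Let $\hat g\leftarrow\nabla\psi_i(z)-\alpha_i+P_iD\bar\alpha$.
> 4. For $j\in T_i$, call $\mathrm{Set}(j,\,z_j-\gamma\hat g_j)$.
> 5. Let $\alpha_i\leftarrow\nabla\psi_i(z)$ and update the average $\bar\alpha$.

For $h=\frac\mu2\|\cdot\|^2+\mathrm{TV}$, the vector $z$ solves (PROX) with weights $w_j=\mu+1/(\gamma d_j)$ and input $y_j/(1+\gamma\mu d_j)$. An additional $\ell_1$ penalty needs two copies of the data structure (Appendix A).

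## 3 Related work

Table 1 compares exact methods for (PROX).

| Method | Graph | Set | Get |
|---|---|---|---|
| Recompute (Johnson, 2013; Kolmogorov et al., 2016) | path | $1$ | $p$ |
| Recompute (Kolmogorov et al., 2016) | tree | $1$ | $p\log p$ |
| Theorem 1 | path | $\log^2p$ | $\log^2p$ |
| Theorem 2(a) | tree | $s\log^6p$ | $(b(s)+1)\log^6p$ |
| Theorem 2(b) | tree | $H\log^6p$ | $\log^6p$ |

*Table 1: Worst-case time per operation, up to constants.*

Our starting point is the message recursion of Johnson (2013) and Kolmogorov et al. (2016). Liu et al. (2020) treat total variation when samples are appended to a signal. Duchi et al. (2008) maintain projections onto the $\ell_1$ ball under sparse updates. We know of no earlier bounds for arbitrary coordinate updates of (PROX) on trees.

On a path, (PROX) is a taut string problem (Davies and Kovac, 2001). Theorem 1 is therefore a close relative of dynamic convex hulls (Overmars and van Leeuwen, 1981) and of shortest path structures in polygons (Guibas and Hershberger, 1989; Goodrich and Tamassia, 1997). We borrow their idea of searching two trees simultaneously.

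For trees we use parametric search (Megiddo, 1983) and tree contraction (Miller and Reif, 1985; Abrahamson et al., 1989). A different Hirsch index, that of the degree sequence, controls dynamic triangle counting (Eppstein and Spiro, 2009).

The additive model is the semigroup model of range searching (Fredman, 1981; Chazelle, 1997). Reductions from online matrix-vector multiplication were developed by Henzinger et al. (2015). We base no optimality claim on their conjecture, whose hinted variants have recently been refuted in some parameter ranges (Alman and Vassilevska Williams, 2026).

Coordinate methods for non-separable penalties include those of Fercoq and Bianchi (2019), Grishchenko et al. (2021) and Latafat et al. (2022). Proximal SDCA (Shalev-Shwartz and Zhang, 2016) has the same iteration count as Theorem 5. It accesses its regularizer through the same two operations, so our data structures apply to it too.

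## 4 Analysis

We give upper bounds first, then lower bounds, and then the consequences for Algorithm 1.

**Upper bounds.** Both data structures are deterministic and exact. All times are worst-case.

**Theorem 1 (Paths).** *On a path, with $O(p)$ preprocessing time and memory, Set and Get take time $O(\log^2p)$.*

**Theorem 2 (Trees).** *On any tree, after $O(p\log^4p)$ preprocessing, each of the following is achievable:*

*(a) for any chosen integer $s\ge1$, Set in time $O(s\log^6p)$ and Get in time $O((b(s)+1)\log^6p)$;*

*(b) Set in time $O(H\log^6p)$ and Get in time $O(\log^6p)$.*

**Lower bounds.** The *fused group* of $v$ is the connected component $A$ of $\{u:z_u=z_v\}$ that contains $v$. Summing the optimality conditions over $A$ gives
$$z_v=\frac{\sum_{u\in A}w_uy_u+\sum_{e\in\partial A}\pm\lambda_e}{\sum_{u\in A}w_u}.$$
The following model charges only for forming one sum over $A$.

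**Definition 2.** Attach an indeterminate $X_u$ to each vertex. An *additive algorithm* must produce, at each $\mathrm{Get}(v)$, the sum of the $X_u$ over the fused group of $v$, using additions only. It may store and reuse sums, and it may know all operations in advance. All other computation is free.

**Theorem 3 (The profile is the optimal trade-off).** *Fix any tree, any positive weights and any integer $1\le s\le H$. Let $P,t_S,t_G\ge1$, with $P$ an integer. Suppose that an additive algorithm serves every sequence of $n_S$ Sets and $n_G$ Gets, from every initial input, with at most $P+n_St_S+n_Gt_G$ additions. Then*
$$\frac{t_S}{s}+\frac{t_G}{b(s)}\ \ge\ \frac1{12\log_2(3Pp)}.$$
*Conversely, $t_S=O(s\log^3p)$ and $t_G=O(b(s)\log^3p)$ are achievable with $P=O(p\log^3p)$.*

Taking $s=H$ shows that, with polynomial preprocessing, $t_S+t_G=\Omega(H/\log p)$. The construction for the converse, used with $s=H+1$, attains $O(H\log^3p)$.

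The next result places no restriction on the algorithm.

**Theorem 4 (Every tree multiplies matrices).** *Let the weights be integers in $[1,W]$, and let $1\le N<H$. Any data structure for (PROX) on $\mathcal T$ can be initialized from a matrix $M\in\{0,1\}^{N\times N}$ so that, for each vector $r\in\{0,1\}^N$ given online, the Boolean product $r^\top M$ is obtained from $O(N\log(pW))$ operations and as much additional arithmetic. It suffices that Get be accurate to within $(pW)^{-O(1)}$. With unit vertex weights one obtains the integer product.*

Thus polylogarithmic time on unweighted binary trees would multiply a preprocessed dense $N\times N$ matrix by a vector in time $N\,\mathrm{polylog}(N)$.

**Corollary 1 (Images).** *The lower bound of Theorem 3 and the reduction of Theorem 4 hold for total variation on any graph containing $\mathcal T$ as an induced subgraph. In particular, with polynomial preprocessing, anisotropic total variation on a square grid of $p$ pixels needs $\Omega(\sqrt p/\log p)$ additions per operation.*

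**Linear convergence.** The linear rate of Pedregosa et al. (2019, Theorem 3) assumes that $h$ is smooth, and it degrades with $(\max_jd_j)^3$. Neither restriction is needed when the whole penalty is placed in $h$.

**Theorem 5.** *Let each $\psi_i$ be convex and $L_\psi$-smooth, and let $h$ be proper, closed and $\mu$-strongly convex. Let $x^\star$ minimize $f+h$, and put $\kappa=L_\psi/\mu$. With $\gamma=1/(3L_\psi)$, Algorithm 1 satisfies*
$$\mathbb E\|z_t-x^\star\|^2\le\kappa V_0\Big(1-\frac1{2(n+\kappa)}\Big)^t,$$
*where $V_0=\|y_0-x^\star+\gamma D\nabla f(x^\star)\|^2+4\gamma^2\sum_i\|\nabla\psi_i(x^\star)\|^2$.*

Let $\mathrm{nnz}=\sum_i|T_i|$. For the fused lasso with an $\ell_2$ term, Theorems 1 and 5 give mean squared error $\varepsilon$ in expected time
$$O\big(\mathrm{nnz}\,(1+\kappa/n)\,\log^2p\,\log(\kappa V_0/\varepsilon)\big).$$

### 4.1 Discussion

**Comparison with splitting.** Splitting the fused lasso into odd and even edges saves the factor $\log^2p$ per iteration. It can cost a factor of almost $p$ in the number of iterations.

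**Proposition 1.** *Let $n=p\ge8$ be even. Let $\psi_i(x)=\frac12(x_i-c_i)^2$, with $c_i=1$ for $i\le p/2$ and $c_i=0$ otherwise. Take the penalty $\frac1{2p}\|x\|^2+\sum_i|x_{i+1}-x_i|$. Run Sparse VR-TOS with the odd/even splitting, SAGA memory, zero initialization and any step size. Then $\mathbb E\|z_t-x^\star\|^2\ge\frac14\|x^\star\|^2$ for all $t\le p^2/72$.*

On this problem $\kappa=p$, so Algorithm 1 reaches any fixed relative accuracy in time $O(p\log^3p)$.

**Limitations.** Optimality is proved only in the additive model. Algorithms that exploit subtraction might improve the exponent of $H$, and Theorem 4 says what such an improvement would imply. The upper bounds assume exact arithmetic, and their logarithmic factors are not optimized. We report no experiments.

## 5 Future work

For the grid we have a lower bound near $\sqrt p$ and no matching algorithm. The same question can be asked for higher-order trend filtering and for the overlapping group lasso. It would also be useful to know whether Theorem 4 has a converse.

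---

# Supplementary material

**Outline.** Appendix A recalls two known tools. Appendix B proves the upper bounds, Appendix C the lower bounds, and Appendix D the results on Sparse VR-TOS.

## Appendix A. Basic definitions and properties

Let $\ell_v(\theta)=w_v(\theta-y_v)$. For adjacent vertices $u\sim v$, define recursively
$$\hat m_{u\to v}=\ell_u+\sum_{u'\sim u,\ u'\ne v}m_{u'\to u},\qquad m_{u\to v}=\operatorname{clip}(\hat m_{u\to v};-\lambda_{uv},\lambda_{uv}).$$
Each $\hat m_{u\to v}$ is steep. Let $C_{u\to v}$ be the interval on which $|\hat m_{u\to v}|\le\lambda_{uv}$, and let $F_v=\ell_v+\sum_{u\sim v}m_{u\to v}$.

**Lemma 1** (Johnson, 2013; Kolmogorov et al., 2016, §4). *The function $F_v$ is the derivative of the objective of (PROX) minimized over all coordinates except $x_v$. Hence $z_v$ is its zero. Moreover, $z_u=\operatorname{clip}(z_v;C_{u\to v})$ for $u\sim v$. In a branch with $k$ vertices, the intervals of all edges directed towards the rest of the tree can be computed in time $O(k\log 2k)$.*

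The first assertion also holds when convex piecewise affine unary terms are added to the objective and their derivatives are added to the $\ell_v$. It then holds at every $\theta$ where these terms are differentiable, and $z_v$ is the point where $F_v$ changes sign.

For example, add $\nu\|x\|_1$, and let $z^\pm$ solve (PROX) for the inputs $y_v\pm\nu/w_v$. The new $F_v$ agrees with the function defining $z_v^-$ for $\theta>0$, and with the one defining $z_v^+$ for $\theta<0$. So the new minimizer has coordinates $\operatorname{clip}(0;z_v^-,z_v^+)$.

**Lemma 2** (Parametric search; Megiddo, 1983). *Suppose that a program evaluates a steep function $G(\theta)$ in time $\tau$. Suppose that it computes only affine functions of $\theta$ and branches only on their signs. Suppose also that its tests form $R\ge1$ rounds of at most $k$ tests, each determined by the outcomes of earlier rounds. Then the zero $\theta^*$ of $G$ can be found in time $O(\tau R\log2k)$.*

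*Proof.* Run the program on the unknown $\theta^*$, representing numbers as affine functions. In each round, sort the zeros of the nonconstant tests and locate $\theta^*$ among them with $O(\log2k)$ evaluations of $G$. This either finds $\theta^*$ or decides all the tests on a neighborhood of it. If the run finishes, its affine output equals $G$ near $\theta^*$, and we solve for its zero. ∎

## Appendix B. Upper bounds

### B.1 Chains

A *chain* is a sequence of links $(\phi_i,\lambda_i)$, with $\phi_i$ steep and $\lambda_i\ge0$. At level $\theta$, link $i$ acts by
$$x\mapsto\operatorname{clip}(x+\phi_i(\theta);-\lambda_i,\lambda_i).$$
For a segment $I$ of links, let $\Phi_I^\theta$ apply these maps in order, and let $S_I=\sum_{i\in I}\phi_i$. The two *bounds* of $I$ are $L_I(\theta)=\Phi_I^\theta(-\infty)$ and $U_I(\theta)=\Phi_I^\theta(+\infty)$.

**Lemma 3 (Four numbers per segment).** *Let $B$ stand for either $L$ or $U$.*

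*(a) $\Phi_I^\theta(x)=\operatorname{clip}(x+S_I(\theta);L_I(\theta),U_I(\theta))$.*

*(b) $B_I$ is nondecreasing, and $S_I-B_I$ is steep.*

*(c) If $I$ consists of $I_1$ followed by $I_2$, there are thresholds $\theta_1\le\theta_2$ such that*
$$B_I=\begin{cases}L_{I_2}&\text{on }(-\infty,\theta_1],\\ B_{I_1}+S_{I_2}&\text{on }[\theta_1,\theta_2],\\ U_{I_2}&\text{on }[\theta_2,\infty).\end{cases}$$
*They are the zeros of $B_{I_1}+(S_{I_2}-L_{I_2})$ and of $B_{I_1}+(S_{I_2}-U_{I_2})$, respectively.*

*Proof.* We use induction on the length of $I$. For one link the bounds are $\mp\lambda_i$, so (a) and (b) hold.

The composition of two clips is the clip onto the image of the first interval under the second. This gives (a), together with
$$B_I=\operatorname{median}\big(B_{I_1}+S_{I_2},\ L_{I_2},\ U_{I_2}\big).$$
Each of the three arguments is nondecreasing. Subtracting any of them from $S_I=S_{I_1}+S_{I_2}$ leaves a steep function. Medians preserve both properties, which proves (b).

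Finally, the two functions in (c) are steep, and the first is at least the second. Their signs determine the median. ∎

A *node* represents a segment. Unless it is a single link, it has two children and stores the four thresholds of Lemma 3(c).

To evaluate $B_I(\theta)$, compare $\theta$ with the thresholds, substitute the matching formula, and repeat until a single link is reached. We call this a *descent*. At every stage the current expression has the form
$$E=B'_{I'}+\sum_{i\in I\text{ after }I'}\phi_i,$$
where $B'_{I'}$ is a bound of a descendant $I'$. It agrees with $B_I$ at the point being searched. By Lemma 3(b),
$$E\text{ is nondecreasing and }S_I-E\text{ is steep on all of }\mathbb R.\tag{1}$$

### B.2 Proof of Theorem 1

Here every $\phi_i$ is affine. Each node also stores the two coefficients of $S_I$, and the value of each bound at its own thresholds. A descent can then evaluate its current expression at its next threshold in constant time.

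**Lemma 4 (Simultaneous descent).** *Let $B$ and $B'$ be bounds of nodes $I$ and $I'$ of height at most $k$. Let $G$ be either $B+(S_{I'}-B')$ or $B+(\ell+B')$, where $\ell$ is affine with positive slope. Then the zero $\theta^*$ of $G$ can be found in time $O(k+1)$.*

*Proof.* Run both descents at the unknown point $\theta^*$. Let $E_1$ and $E_2$ be the current expressions of the two summands of $G$. By (1), $E_1$ is nondecreasing and $E_2$ is steep. Hence $\theta^*$ is the only zero of $E_1+E_2$.

Suppose that the descents are waiting to compare $\theta^*$ with $a_1$ and $a_2$.

- If $E_1(a_1)+E_2(a_2)\ge0$, monotonicity gives $\theta^*\le\max(a_1,a_2)$.
- Otherwise, it gives $\theta^*>\min(a_1,a_2)$.

In both cases one comparison is decided in constant time. Once a descent ends, its expression is affine and can be evaluated at the thresholds of the other. When both have ended, we solve an affine equation. ∎

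By Lemmas 3(c) and 4, the parent of two nodes of height at most $k$ can be built in time $O(k+1)$.

Number the path $1,\dots,p$. Form a chain from a dummy link $(\theta\mapsto\theta,\,0)$ followed by the links $(\ell_i,\lambda_{i,i+1})$ for $i<p$. The dummy link always outputs $0$. Hence $m_{v-1\to v}$, taken as $0$ for $v=1$, is the upper bound of a prefix of this chain. Form the analogous chain in the other direction, and store both in balanced binary trees.

The heights of the nodes sum to $O(p)$, which bounds the preprocessing. A Set rebuilds $O(\log p)$ nodes, in time $O(\log^2p)$.

For $\mathrm{Get}(v)$, each of the two relevant prefixes is a concatenation of $O(\log p)$ nodes. Join them one at a time into a temporary node of height $O(\log p)$, in time $O(\log^2p)$. Lemma 4 then finds the zero of $F_v=m_{v-1\to v}+(\ell_v+m_{v+1\to v})$. ∎

### B.3 Proof of Theorem 2

**Decomposition.** Take the core and twigs of §2.2. The non-root core vertices without a core child have disjoint subtrees of size at least $s$, so there are at most $b(s)$ of them.

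Call a core vertex a *junction* if its degree in the core is not $2$. There are $O(b(s)+1)$ junctions. They are joined in a tree by core paths, which we call *corridors*.

**Twigs.** Let $u$ lie in a twig attached to the core vertex $v$. Composing the clips of Lemma 1 from $v$ down to $u$ gives an interval $J_u$ with $z_u=\operatorname{clip}(z_v;J_u)$. All these intervals for one twig are computed in time $O(s\log p)$.

Every directed edge $e$ satisfies $m_e(\theta)=\hat m_e(\operatorname{clip}(\theta;C_e))$. By induction, the message from a twig to $v$ is $\sum_u\ell_u(\operatorname{clip}(\theta;J_u))$, summed over the twig. Each twig vertex thus contributes at most two breakpoints.

Let $\phi_v$ be $\ell_v$ plus the messages of all twigs at $v$. This function is steep. The message recursion on the core holds with $\phi_v$ in place of $\ell_v$.

**Storage.** For a corridor $v_0,\dots,v_{k+1}$, store the chain $(\phi_{v_i},\lambda_{v_iv_{i+1}})_{1\le i\le k}$ in a balanced tree of nodes. Do the same for the opposite direction.

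Represent each $S_I$, and each $\phi_v$ at a junction, as an affine function plus a sum of terms $c\,(\theta-t)_+$. Keep these terms in a balanced search tree keyed by $t$, with subtree sums of $c$ and $ct$. Evaluation, insertion and deletion take time $O(\log p)$.

A descent now costs $O(\log^2p)$. By Lemmas 2 and 3(c), a threshold can be computed in time $O(\log^4p)$. This gives the preprocessing bound.

**Set.** Recompute the affected twig, if there is one. Replace $O(s)$ terms in each of $O(\log p)$ stored functions. Then recompute the thresholds of $O(\log p)$ nodes from the bottom up. The total time is $O(s\log^2p+\log^5p)$.

**Get.** Since $z_u=\operatorname{clip}(z_v;J_u)$, it suffices to treat core vertices. A query vertex inside a corridor becomes a temporary junction. Each of the two halves of its corridor is then described by $O(\log p)$ nodes.

**Lemma 5.** *Let $Y$ be a connected set of junctions. Suppose that it has $O(\log p)$ neighboring junctions, and that $z$ is known at each of them. Then, for any $v\in Y$, the value $z_v$ can be found in time $O((|Y|+\log p)\log^5p)$.*

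*Proof.* Put $k=|Y|+\log p$. Fix each known coordinate $z_u$ in the objective. This replaces the message from $u$ by $\lambda_e\operatorname{sign}(\theta-z_u)$, where $e$ is the edge from $u$ towards $Y$. The value $z_v$ is the point where the resulting function $F_v$ changes sign.

This function is given by an expression tree of size $O(k)$. Its leaves are the junction functions and the sign messages. Its operations are binary sums and maps $x\mapsto\operatorname{clip}(x+S;L,U)$. All leaves and all coefficients $S,L,U$ can be evaluated side by side, in $O(\log^2p)$ rounds of $O(k)$ tests.

The class of these maps is closed under composition and under addition of constants, at a cost of $O(1)$ tests. So a leaf and its parent can be eliminated with $O(1)$ tests. Tree contraction (Abrahamson et al., 1989) schedules these eliminations in $O(\log k)$ rounds. Altogether, $F_v(\theta)$ is evaluated in time $O(k\log^2p)$ and in $O(\log^2p)$ rounds.

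First evaluate both one-sided limits of $F_v$ at each of the $O(\log p)$ points $z_u$. This either finds $z_v$ or determines every sign message near $z_v$. In the second case, replace the sign messages by these constants. The function becomes steep and keeps its zero, so Lemma 2 applies. ∎

Taking $Y$ to be the set of all junctions proves part (a).

For part (b), double $s$ until at most $s$ non-root core vertices lack a core child. Since $b(H+1)\le H$, this stops with $s=O(H)$ and $O(H)$ junctions.

After each Set, compute $z$ at all junctions as follows. Apply Lemma 5 at a centroid of the tree of junctions, remove that centroid, and recurse on the components. The recursion has depth $O(\log p)$, so each component has $O(\log p)$ known neighbors. The total time is $O(H\log^6p)$.

A Get inside a corridor then uses Lemma 5 with $Y=\{v\}$ and the two known ends, in time $O(\log^6p)$. ∎

## Appendix C. Lower bounds

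### C.1 Writing a matrix into an arbitrary tree

Let $K,N\ge1$ satisfy $K<b(N+1)$, and let $M\in\{0,1\}^{K\times N}$. Choose $K+1$ disjoint branches with at least $N+1$ vertices each, and root $\mathcal T$ at a vertex $c$ of the last one.

Write $\mathcal T_v$ for the subtree at $v$, $\pi(v)$ for the parent of $v$, and $\lambda_v$ for the weight of the edge between them. The first $K$ branches are subtrees $\mathcal T_{a_1},\dots,\mathcal T_{a_K}$.

List the vertices of $\mathcal T_{a_k}$ with descendants before ancestors, and call the first $N$ of them $v_{k1},\dots,v_{kN}$. These vertices are *capped*, with caps
$$t_{v_{kj}}=2j-1+M_{kj}.$$
All other vertices, including every $a_k$, have $t_v=\infty$. Every descendant of a capped vertex has a smaller cap.

Given $r\in\{0,1\}^K$, a vertex is *off* if it lies in some $\mathcal T_{a_k}$ with $r_k=0$. Otherwise it is *on*. Define
$$G_r(\theta)=\sum_{v\text{ on}}w_v\min(\theta,t_v),\qquad Q=(2N+1)\sum_vw_v,$$
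and fix $0<\delta\le\min_e\lambda_e/Q$. The function $G_r$ is an increasing bijection of $[0,\infty)$.

**Lemma 6.** *There are inputs $y(r,\sigma)$, for $r\in\{0,1\}^K$ and $\sigma\in[0,Q]$, with the following properties. Changing $\sigma$ changes one coordinate of $y$, and flipping one bit of $r$ changes two. With $\theta=G_r^{-1}(\sigma)$, the solution of (PROX) is*
$$z_v=\delta\min(\theta,t_v)\ \text{ if $v$ is on},\qquad z_v=0\ \text{ if $v$ is off}.\tag{2}$$

*Proof.* A vector $z$ is optimal if there are numbers $\xi_v$, with $\xi_c=0$, such that
$$w_v(y_v-z_v)=\sum_{\pi(u)=v}\xi_u-\xi_v\quad\text{for all }v,\tag{3}$$
$$\xi_v\in\lambda_v\,\partial|\cdot|(z_{\pi(v)}-z_v)\quad\text{for }v\ne c.\tag{4}$$

Put $\xi_v^0=\lambda_v$ if $v$ is capped, or if $v=a_k$ with $r_k=0$. Put $\xi_v^0=0$ otherwise.

Put $q_v=w_vt_v$ at capped vertices and $q_c=\sigma$. Choose $q_{a_k}$ so that $q$ sums to zero on $\mathcal T_{a_k}$, and let $q$ vanish elsewhere. Define the input by
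$$w_vy_v=\delta q_v+\sum_{\pi(u)=v}\xi_u^0-\xi_v^0.$$
Then $\sigma$ affects only $y_c$, and $r_k$ affects only $y_{a_k}$ and $y_{\pi(a_k)}$.

Let $z$ be given by (2), and put
$$\eta_v=\sum_{u\in\mathcal T_v}(\delta q_u-w_uz_u),\qquad\xi_v=\xi_v^0-\eta_v.$$
Equation (3) holds by construction, and $\xi_c=\delta(G_r(\theta)-\sigma)=0$. Both $\sum_{\mathcal T_v}\delta q_u$ and $\sum_{\mathcal T_v}w_uz_u$ lie in $[0,\delta Q]$, so $|\eta_v|\le\lambda_v$. It remains to check (4).

- *The vertex $v$ is capped.* Then $\eta_v=\sum_{\mathcal T_v}w_u(\delta t_u-z_u)\ge0$, so $\xi_v\in[0,\lambda_v]$. If $z_v\ne z_{\pi(v)}$, then $z_v=\delta t_v<z_{\pi(v)}$. In that case every descendant is at its cap, so $\eta_v=0$ and $\xi_v=\lambda_v$.
- *The vertex is $v=a_k$ with $r_k=0$.* Then $\eta_v=0$, $\xi_v=\lambda_v$ and $z_{\pi(v)}\ge0=z_v$.
- *Any other $v\ne c$.* Then $z_v=z_{\pi(v)}$ and $|\xi_v|=|\eta_v|\le\lambda_v$. ∎

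### C.2 Proof of Theorem 3

**Lower bound.** The case $s=1$ is trivial. Otherwise take $N=s-1$, $K=b(s)-1\ge N$ and $M=0$.

Choose $r^1,\dots,r^P\in\{0,1\}^K$ to maximize the number $g$ of additions needed to compute all the forms $\sum_kr_k^iX_k$ from $0,X_1,\dots,X_K$. Clearly $g\le PK$. There are at most $(K+g+1)^{2g+P}$ programs with $g$ additions and $P$ outputs, and together they realize all $2^{PK}$ choices. With $\Lambda=\log_2(3Pp)$, this gives
$$g\ge\frac P2\Big(\frac K\Lambda-1\Big).$$

We perform $P$ rounds of operations. In round $i$, switch to $r^i$ with at most $2K$ Sets. Then, for $j=1,\dots,N$, set $\sigma=G_{r^i}(2j-\frac32)$ and call $\mathrm{Get}(c)$. By (2), the fused group $A_{ij}$ of $c$ contains $v_{kj'}$ exactly when $r_k^i=1$ and $j'\ge j$.

Define the *level* of a computed sum as the least $j$ such that it involves some $X_{v_{kj}}$, or $\infty$ if there is none. Fix $j$. There is no cancellation, so every sum used to build the outputs for $A_{1j},\dots,A_{Pj}$ has level at least $j$.

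Set all indeterminates except $X_{v_{1j}},\dots,X_{v_{Kj}}$ to zero. The sums of level above $j$ vanish, and the outputs become $\sum_kr_k^iX_{v_{kj}}$. Hence at least $g$ additions have level exactly $j$.

Summing over $j$ gives $P+P(3Kt_S+Nt_G)\ge Ng$. Dividing by $PNK$, we obtain
$$\frac1{2\Lambda}\le\frac{3t_S}N+\frac{t_G+3/2}K\le\frac{6t_S}s+\frac{5t_G}{b(s)},$$
which implies the claim.

**Converse.** Use the decomposition of Appendix B.3. For a twig vertex $u$ attached below the core vertex $v$, let $J'_u$ be the intersection of the intervals $C$ along the path from $u$ to $v$. By Lemma 1, $u$ and $v$ are in the same fused group exactly when $z_v\in J_u'$. Put $J_v'=\mathbb R$ for core vertices.

For each junction and each node, store the nonempty intervals $J'_u$ of its vertices and of their twigs, with weights $X_u$. Summing over the intervals that contain a given point is a two-dimensional dominance query. Range trees support this query, as well as insertions and deletions, with $O(\log^2p)$ additions (Willard and Lueker, 1985). So initialization costs $O(p\log^3p)$ additions, and a Set costs $O(s\log^3p)$.

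A fused group that misses the core lies in one twig, and is summed directly with fewer than $s$ additions. Any other group meets the core in a connected set. That set is a disjoint union of $O((b(s)+1)\log p)$ junctions and nodes, and each of these needs one query.

For every $s$, a Get therefore costs $O(s+(b(s)+1)\log^3p)$ additions. For $s\le H$ this is $O(b(s)\log^3p)$. ∎

### C.3 Proofs of Theorem 4 and Corollary 1

Apply Lemma 6 with $K=N$ and $\delta=1/Q$. Switching to a new vector $r$ takes at most $2N$ Sets.

For each integer $m\in[1,2N+1]$, the value $G_r(m)$ is an integer in $[0,Q]$. The slopes of $G_r$ are at most $Q$. So, for integer $\sigma$,
$$\sigma\ge G_r(m)\ \Rightarrow\ z_c\ge\delta m,\qquad\sigma<G_r(m)\ \Rightarrow\ z_c\le\delta m-Q^{-2}.$$
Binary search on $\sigma$ finds $G_r(m)$ with $O(\log Q)$ operations, even if Get has an error smaller than $Q^{-2}/2$.

The caps are integers, and the cap $2j$ occurs exactly at the vertices $v_{kj}$ with $M_{kj}=1$. Hence
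$$2G_r(2j)-G_r(2j-1)-G_r(2j+1)=\sum_kr_kM_{kj}\,w_{v_{kj}}.$$
This is positive exactly when the $j$-th entry of the Boolean product is $1$. With unit weights it equals the $j$-th entry of the integer product. This proves Theorem 4.

For the corollary, give all vertices outside $\mathcal T$ one large input. On any graph, $|z_v-y_v|\le\sum_{e\ni v}\lambda_e/w_v$. So a large enough input keeps the outside coordinates strictly above those of $\mathcal T$ throughout the constructions above.

Each edge leaving $\mathcal T$ then contributes a fixed linear term, which we cancel by shifting the input at its endpoint in $\mathcal T$. The values and fused groups on $\mathcal T$ are therefore unchanged.

In the $m\times m$ grid, the first row and the odd columns induce a comb with $H\ge\lfloor m/2\rfloor$. ∎

## Appendix D. Iteration complexity

### D.1 Proof of Theorem 5

We follow the Lyapunov argument for SAGA (Defazio et al., 2014; Hofmann et al., 2015). Let $y^\star=x^\star-\gamma D\nabla f(x^\star)$, whose proximal image is $x^\star$. Write $\tilde y=y-y^\star$, $\tilde z=z-x^\star$ and $\beta_i=\alpha_i-\nabla\psi_i(x^\star)$. Put
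$$\mathcal G=\frac1n\sum_i\|\nabla\psi_i(z)-\nabla\psi_i(x^\star)\|^2,\qquad\mathcal A=\frac1n\sum_i\|\beta_i\|^2.$$
Expectations below are over the current index.

One step gives $\tilde y^+=(I-P_i)\tilde y+P_i\tilde z-\gamma e$, where
$$e=\big(\nabla\psi_i(z)-\nabla\psi_i(x^\star)\big)-\big(\beta_i-P_iD\bar\beta\big).$$
The vector $e$ is supported on $T_i$ and has mean $\nabla f(z)-\nabla f(x^\star)$.

Since $\mathbb E\|\beta_i-P_iD\bar\beta\|^2=\mathcal A-\|\bar\beta\|_D^2$, we have $\mathbb E\|e\|^2\le2\mathcal G+2\mathcal A$. Cocoercivity gives $\langle\mathbb Ee,\tilde z\rangle\ge\mathcal G/L_\psi=3\gamma\mathcal G$. Therefore
$$\mathbb E\|\tilde y^+\|^2\le\|\tilde y\|^2-\big(\|\tilde y\|_{D^{-1}}^2-\|\tilde z\|_{D^{-1}}^2\big)-4\gamma^2\mathcal G+2\gamma^2\mathcal A.\tag{5}$$

Strong convexity of $h$ gives
$$\langle\tilde y-\tilde z,\tilde z\rangle_{D^{-1}}\ge\gamma\mu\|\tilde z\|^2.\tag{6}$$
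Hence
$$\|\tilde y\|_{D^{-1}}^2-\|\tilde z\|_{D^{-1}}^2\ \ge\ \|\tilde y-\tilde z\|_{D^{-1}}^2+2\gamma\mu\|\tilde z\|^2\ \ge\ \sum_j\frac{\tilde y_j^2}{d_j+1/(2\gamma\mu)}\ \ge\ \frac{\|\tilde y\|^2}{n+3\kappa/2},$$
where the second inequality minimizes over each $\tilde z_j$.

Let $V=\|\tilde y\|^2+4n\gamma^2\mathcal A$. The memory update gives $\mathbb E\mathcal A^+=(1-1/n)\mathcal A+\mathcal G/n$. Combining this with (5),
$$\mathbb EV^+\le\Big(1-\frac1{n+3\kappa/2}\Big)\|\tilde y\|^2+\Big(1-\frac1{2n}\Big)4n\gamma^2\mathcal A\le\Big(1-\frac1{2(n+\kappa)}\Big)V.$$

Finally, (6) and $d_j\ge1$ give $\gamma\mu\|\tilde z\|^2\le\|\tilde y\|^2/4$, so $\|\tilde z\|^2\le\kappa V$. ∎

### D.2 Proof of Proposition 1

At $x=\frac14\mathbf 1$, the gradient of the smooth terms has entries $(\frac12-c_i)/p$. These sum to zero, and their partial sums lie in $[-\frac14,\frac14]$. Hence $x^\star=\frac14\mathbf 1$.

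Let $R_t$ be the largest coordinate at which $c$, $y$ or a memory vector has been nonzero up to time $t$. Then $R_0=p/2$.

With the odd/even splitting, an iteration on sample $i$ reads only coordinates within distance $2$ of $i$, and writes only within distance $1$. It writes zeros if it reads only zeros. So $R_t$ can increase only when $i\in\{R_t,R_t+1,R_t+2\}$, and then by at most $3$. This gives
$$\mathbb ER_t\le\frac p2+\frac{9t}p.$$

All coordinates of $z_t$ beyond $R_t+1$ vanish. For $t\le p^2/72$, their expected number is at least $3p/8-1\ge p/4$. Each contributes $1/16$ to the squared error, while $\|x^\star\|^2=p/16$. ∎
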